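# Wrong multipliers and their instability in primal-dual constraint aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do the dual iterates of Davidson's primal-dual constraint aggregation method converge to a Lagrange multiplier? We answer this for exact subproblems and constant parameters, on nondegenerate convex programs with a compact full-dimensional domain. With one aggregate, the dual iterates always converge, and every vector is the limit of some trajectory. If there are at least two constraints, wrong limits are unstable: for all but countably many step-sizes, almost every starting point leads to the true multiplier. The same instability rules out any rate for the residual of the last iterate that is uniform in the starting point. The almost everywhere result extends to every block of at least two rows of a fixed partition. For the version with a dual aggregate it holds up to a scalar factor, given at least three constraints and a nonzero multiplier.

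## 1 Dual iterates of the constraint aggregation method

We study the problem

$$\min\{f(x)\mid x\in X,\ Ax=b\},\tag{P}$$

where $f:\mathbf R^n\to\mathbf R$ is convex, $A$ is an $m\times n$ matrix, and $X$ is convex and compact with nonempty interior. The first assumption is the usual one.

**A1:** (P) has a KKT pair $(x^*,p^*)$, that is, $x^*$ is feasible and $0\in\partial f(x^*)+A^Tp^*+N_X(x^*)$.

Constraint aggregation replaces $Ax=b$ by a few linear combinations of its rows, weighted by the current residual. It was introduced in [2], regularized in [3], and given a primal-dual form by Davidson [1]. We keep his numbering of the methods.

Fix a partition $I_1,\dots,I_J$ of the rows, and let a subscript $j$ denote the block of a vector indexed by $I_j$. Fix $\gamma>0$ and a step-size

$$0<\alpha\le(1+\|A\|^2/\gamma^2)^{-1}.$$

This is the range allowed by rule A of [1] for exact subproblems. Put $a=1-\alpha$, $q=1-\alpha/2$ and $\beta=\alpha/\gamma$.

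**Method 1.** Start from $z^0=(x^0,p^0)$ with $x^0\in X$.

(1) With $r^k=Ax^k-b$, let $u^k$ solve

$$\min\Big\{f(v)+\langle p^k,Av-b\rangle+\tfrac\gamma2|v-x^k|^2\ \Big|\ v\in X,\ \langle r_j^k,(Av-b)_j\rangle=0,\ j=1,\dots,J\Big\}.\tag{1}$$

(2) With $s^k=Au^k-b$, put

$$x^{k+1}=ax^k+\alpha u^k,\qquad p^{k+1}=p^k+\beta s^k,\tag{2}$$

and repeat.

**Method 3.** This is Method 1 with $J=1$ and the additional constraint $\langle p^k,Av-b\rangle=0$ in (1).

It is proved in [1] that the distance from $z^k=(x^k,p^k)$ to each KKT pair does not increase, and that the cluster points of $x^k$ are optimal. Remark 1 there obtains dual convergence from a hypothesis on the multipliers of the subproblems, without deciding when it holds. We know of no later result on the limit of $p^k$.

For the proximal method of multipliers [4] and the method of Chambolle and Pock [5], every trajectory converges to a KKT pair. Aggregation behaves differently. The aggregate can compensate for any error in $p^k$, so any vector can be the limit. However, the compensation becomes more unstable as the residual decreases, and this forces almost every trajectory to find the true multiplier.

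Our almost everywhere argument follows the scheme used to show that gradient descent avoids strict saddles [6, 7], with generic step-sizes as in [8]. Those results need an iteration map that is smooth near the limit. Here the map is discontinuous at wrong limits, its expansion is unbounded, and the data may be nonsmooth. Related phenomena are known in adaptive control [9, 10] and in scale-invariant training with weight decay [11].

To state the second assumption, define

$$G(x,y)=\min_{v\in X}\Big\{f(v)+\langle y,Av-b\rangle+\tfrac\gamma2|v-x|^2\Big\}.$$

Let $w(x,y)$ be the minimizer and put $R(x,y)=Aw(x,y)-b$. The map $w$ is Lipschitz, being a proximal map evaluated at $x-A^Ty/\gamma$. The function $G(x,\cdot)$ is concave with gradient $R(x,\cdot)$. The KKT pairs are the solutions of $w(x,y)=x$, $R(x,y)=0$.

**A2:** for each solution $x^*$ there is $\sigma>0$ such that

$$\langle R(x,y)-R(x,y'),\,y-y'\rangle\le-\sigma|y-y'|^2$$

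for all $x$ near $x^*$ and all $y,y'$ near $p^*$.

For A2 to hold it suffices that $X$ be a polytope and that, at each solution,

i) $f$ has a locally Lipschitz gradient;

ii) the rows of $A$ and the normals of the active constraints of $X$ are linearly independent.

Indeed, subtracting the optimality conditions for $w=w(x,y)$ and $w'=w(x,y')$ gives $|y-y'|\le C|w-w'|$. Monotonicity gives $\langle A(w-w'),y-y'\rangle\le-\gamma|w-w'|^2$. Neither strict complementarity nor a unique primal solution is needed.

Assumptions A1 and A2 are in force throughout Section 1. The letter $C$ denotes constants that do not depend on iteration numbers or on small radii chosen afterwards.

By A2, $A$ has full row rank and $p^*$ is the only maximizer of $G(x^*,\cdot)$, hence the only multiplier. For $(x,s)$ near $(x^*,0)$, the equation $R(x,y)=s$ has exactly one solution $y$. Two such solutions satisfy

$$|y-y'|\le C(|x-x'|+|s-s'|).\tag{3}$$

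If $u=w(x,y)$ and $s=R(x,y)$, monotonicity of $\partial f+N_X$ gives

$$\gamma\langle x-u,u-x^*\rangle\ge\langle y-p^*,s\rangle.\tag{4}$$

For $(x,s)$ near $(x^*,0)$, (3) and (4) give $|u-x^*|^2\le|x-x^*|^2+C|s|(|s|+|x-x^*|)$, and therefore

$$|u-x^*|\le|x-x^*|+C|s|.\tag{5}$$

Let $S_k$ be the span of the weight vectors of the aggregates at iteration $k$, extended by zeros. A concave function with a unique maximizer tends to $-\infty$ at infinity. Since $X$ is compact, so does $G(x,\cdot)$, uniformly for bounded $x$. Hence $G(x^k,\cdot)$ has a maximizer $y^k$ on $p^k+S_k$, and $y^k$ is bounded when $z^k$ is. The solution of the subproblem is characterized by

$$u^k=w(x^k,y^k),\qquad y^k-p^k\in S_k,\qquad s^k\perp S_k.\tag{6}$$

Thus $y^k$ is $p^k$ corrected by the multipliers of the aggregates.

**Theorem 1.** *For both methods and every starting point, $x^k$ converges to a solution of (P), $y^k\to p^*$, and $\sum_k(|r^k|^2+|s^k|^2+|u^k-x^k|^2)<\infty$.*

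**Proof.** We first recall the estimate of [1]. Since $r^k\perp s^k$, we have $|r^k|^2+|s^k|^2\le\|A\|^2|u^k-x^k|^2$. By (6), $y^k$ may be replaced by $p^k$ in (4). Expanding (2) then gives, for each KKT pair $z^*$,

$$|z^{k+1}-z^*|^2\le|z^k-z^*|^2-\alpha|u^k-x^k|^2.\tag{7}$$

This proves summability and boundedness. Every cluster point of $(x^k,y^k)$ is a KKT pair, so $y^k\to p^*$.

If $x'$ and $x''$ are cluster points of $x^k$, then $|x^k-x'|^2-|x^k-x''|^2$ converges by (7). Evaluating the limit along the two subsequences gives $x'=x''$. ∎

### 1.1 Wrong limits

In this subsection and the next, $J=1$. We treat both methods together, with the following notation.

| | $d$ | $\mathcal L$ | $B(p,y)$ | $\iota(c)$, $c\in\mathbf R^d$ |
|---|---|---|---|---|
| Method 1 | $1$ | $\{p^*\}$ | $[\,y-p\,]$ | $-c_1$ |
| Method 3 | $2$ | $\mathbf Rp^*$ | $[\,y\ \ p\,]$ | $c_2$ |

For Method 3 we assume $p^*\ne0$. Call a vector $\bar p$ *wrong* if $\bar p\notin\mathcal L$. Equivalently, the $m\times d$ matrix $B(\bar p,p^*)$ has rank $d$.

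**Theorem 2.**

*(i) The sequence $p^k$ always converges. If its limit is wrong, then $|r^{k+1}|/|r^k|\to1-\alpha$.*

*(ii) Let $x^*$ be a solution and $\bar p$ a wrong vector. Every neighbourhood of $\bar z=(x^*,\bar p)$ contains a whole trajectory with $p^k\to\bar p$.*

The proof expresses a step through the *next* multiplier. We drop the index $k$ and mark the next iterate by $+$. When $B=B(p,y)$ has rank $d$, the last two conditions in (6) are equivalent to

$$r=Bc\ \text{ for some }c\text{ with }c_1\ne0,\qquad B^Ts=0.\tag{8}$$

Put $B'=B(p,y^+)=B+(y^+-y)e_1^T$. Since $r^+=ar+\alpha s$ and $p^+=p+\beta s$, the equation $r^+=B(p^+,y^+)c^+$ reads

$$(\alpha-\beta\iota(c^+))\,s=B'c^+-aBc.$$

Near $(c,p,y,y^+)=(0,\bar p,p^*,p^*)$, this equation and $B^Ts=0$ are together equivalent to

$$c^+=a(B^TB')^{-1}B^TBc,\qquad s=\frac{B'c^+-aBc}{\alpha-\beta\iota(c^+)}.\tag{9}$$

Write (9) as $(c^+,s)=\Phi(c,p,y,y^+)$. The map $\Phi$ is smooth. It vanishes when $c=0$ and equals $(ac,0)$ when $y^+=y$. So there is $\varepsilon>0$ such that

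$$|c^+|\le q|c|,\qquad|s|\le C|y^+-y|\,|c|\le|c|\tag{10}$$

whenever $|c|$, $|p-\bar p|$, $|y-p^*|$ and $|y^+-p^*|$ are at most $\varepsilon$. Moreover $c_1^+(1+O(|y^+-y|))=ac_1$, so the condition $c_1\neq0$ is preserved.

**Lemma 1.** *Let $\bar z$ be as in Theorem 2(ii), and let $\delta>0$ be small enough. Suppose that $|z^0-\bar z|\le\delta$ and $|r^k|\le\delta$ for $k\le N+1$. Then, for $k\le N$,*

$$|z^k-\bar z|+|y^k-p^*|\le C\delta,\qquad|c^k|\le C\delta q^k.$$

**Proof.** From $r^+=ar+\alpha s$ we get $|s^k|\le2\delta/\alpha$ for $k\le N$. By (3) there is a fixed $\varepsilon'\in(0,\varepsilon]$ such that, for small $\delta$, $|z^k-\bar z|\le\varepsilon'$ implies $|y^k-p^*|\le\varepsilon$.

Suppose that $z^0,\dots,z^k$ lie within $\varepsilon'$ of $\bar z$, where $k\le N$. Then (8) and (10) give $|c^i|\le C\delta q^i$ for $i\le k$ and $|s^i|\le|c^i|$ for $i<k$. Hence $\sum_{i\le k}|s^i|\le C\delta$. By (2) and (5), $|z^{k+1}-\bar z|\le C\delta$, which is less than $\varepsilon'$ for small $\delta$. Induction and (3) finish the proof. ∎

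**Proof of Theorem 2.** (i) Suppose that $p^k$ has a wrong cluster point. By Theorem 1, Lemma 1 applies to a tail of the trajectory for every $N$. Then $s^k$ is summable, so $p^k$ converges. Also $|s^k|=o(|r^k|)$ by (10), since $y^{k+1}-y^k\to0$. This gives the stated ratio.

Otherwise all cluster points lie in $\mathcal L$. They are equidistant from $p^*$ by (7), so there are at most two. Since $p^{k+1}-p^k\to0$, there is only one.

(ii) Consider the set

$$\mathcal K=\{(p^0,y^0,y^1,\dots)\mid |p^0-\bar p|\le\varepsilon/2,\ |y^k-p^*|\le\varepsilon\ \text{for all }k\}.$$

It is convex, and compact in the product topology. Take $c^0=te_1$ with $t>0$ small. For an element of $\mathcal K$, define

$$(c^{k+1},s^k)=\Phi(c^k,p^k,y^k,y^{k+1}),\qquad p^{k+1}=p^k+\beta s^k,\qquad r^k=B(p^k,y^k)c^k.$$

By (10), $|s^k|\le|c^k|\le tq^k$, so $p^k$ stays within $\varepsilon$ of $\bar p$. By construction, (8) holds at every step and $r^{k+1}=ar^k+\alpha s^k$.

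Let $x^0=w(x^*,\hat y)$, where $R(x^*,\hat y)=r^0$. Recursively, let $\tilde y^k$ solve $R(x^k,\tilde y^k)=s^k$, and put $x^{k+1}=ax^k+\alpha w(x^k,\tilde y^k)$. By (3) and (5) this is well defined, with

$$|x^k-x^*|+|\tilde y^k-p^*|\le Ct.$$

Also $x^k\in X$ and $Ax^k-b=r^k$.

For small $t$, the map

$$(p^0,y^0,y^1,\dots)\mapsto\Big(\bar p-\beta\sum_ks^k,\ \tilde y^0,\tilde y^1,\dots\Big)$$

sends $\mathcal K$ into itself. It is continuous, because the series converges uniformly and each $s^k$ and $\tilde y^k$ depends continuously on finitely many coordinates. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point, (2) and (6) hold for all $k$. We have obtained a trajectory that stays within $Ct$ of $\bar z$ and has $p^k\to\bar p$. ∎

**Remark 1.** In Method 3, $s^k\perp p^k$, so $|p^k|$ is nondecreasing. Convergence to $p^*$ is therefore impossible when $|p^0|>|p^*|$. This is why only the direction of the limit is in question there.

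**Remark 2.** If $m=d$ and the aggregates are independent, they are equivalent to $Ax=b$. Then $s^k=0$ and $p^k$ never moves. The condition $m>d$ below is therefore necessary.

### 1.2 Instability of wrong limits

Lemma 1 says that a wrong dual iterate stays almost unchanged as long as the residual stays small. The next theorem shows that very few trajectories can keep the residual small for long.

**Theorem 3.** *Let $m>d$, let $x^*$ be a solution, and let $\bar p$ be wrong. There are $\delta,C>0$ with the following property. For every $N$, the set $W_N$ of starting points such that*

$$|z^0-(x^*,\bar p)|\le\delta,\qquad|r^k|\le\delta\quad(k\le N+1)$$

*has outer Lebesgue measure at most*

$$C\,q^{(m-d)N(N-1)/2}.$$

**Proof.** We use a cone argument of Hadamard–Perron type. Let $\xi$ be the projection of $x$ onto $\ker A$, and put $\zeta=(c,\xi,p)$. This variable has dimension $n+d$, and

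$$x=\xi+A^\dagger\big(b+B(p,y)c\big),$$

where $A^\dagger$ is the pseudoinverse.

Take two trajectories starting in $W_N$, and denote differences between them by $\Delta$. By Lemma 1, both satisfy $|c^k|\le\varepsilon_k:=C\delta q^k$ for $k\le N$.

Since $\Phi$ vanishes at $c=0$, its derivatives with respect to $(p,y,y^+)$ are $O(|c|)$. At each step $k<N$ we thus have

$$|\Delta c^+|+|\Delta s|\le C(|\Delta\zeta|+\varepsilon_k|\Delta y|+\varepsilon_k|\Delta y^+|),\qquad|\Delta x|\le C(|\Delta\zeta|+\varepsilon_k|\Delta y|).$$

Insert these in (3), and absorb the term $\varepsilon_k|\Delta y|$ by taking $\delta$ small. Since $(\xi^+,p^+)$ is a Lipschitz function of $(x,p,y)$, we obtain

$$\max\{|\Delta y|,|\Delta\zeta^+|\}\le K(|\Delta\zeta|+\varepsilon_k|\Delta y^+|),\tag{11}$$

with $K\ge1$ independent of $\delta$. Decrease $\delta$ so that $4K^2\varepsilon_0\le1$ and $|\Delta y^k|\le1$ for $k\le N$.

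Suppose that $|\Delta y|>2K|\Delta\zeta|$ at step $k$. Then (11) gives, in turn,

$$|\Delta y|<2K\varepsilon_k|\Delta y^+|,\qquad|\Delta\zeta|<\varepsilon_k|\Delta y^+|,\qquad|\Delta\zeta^+|<2K\varepsilon_k|\Delta y^+|.$$

So the supposition holds again at step $k+1$, and $|\Delta y|\le q^k|\Delta y^+|$.

If the supposition holds at step $0$, it follows that $|\Delta y^0|\le\eta:=q^{N(N-1)/2}$. In either case $|\Delta y^0|\le2K|\Delta\zeta^0|+\eta$, and hence

$$|\Delta z^0|\le C(|\Delta\zeta^0|+\eta).$$

Cover the bounded range of $\zeta^0$ by $C\eta^{-(n+d)}$ cubes of side $\eta$. Each cube corresponds to a part of $W_N$ of diameter at most $C\eta$ in $\mathbf R^{n+m}$. The total measure is at most $C\eta^{m-d}$. ∎

To pass from this local statement to a global one, we need to pull null sets back along the iteration. Write one iteration as $T(z)=z+\alpha F(z)$, where

$$F=\big(u-x,\ (Au-b)/\gamma\big)$$

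is defined on all of $\mathbf R^{n+m}$ and does not depend on $\alpha$. Let $\Omega$ be the open set on which the weight vectors of the aggregates are linearly independent. Its complement is null, provided that $m\ge2$ in the case of Method 3.

**Lemma 2.** *Consider Method 1 with any fixed partition, or Method 3 with $m\ge2$. The map $T$ is continuous on $\Omega$. For all but countably many $\alpha$, the preimage under $T$ of every null set is null.*

**Proof.** The weight vectors $h_i(z)$ are affine in $z$. On $\Omega$, write $y=p+\sum_i\omega_ih_i(z)$. The coefficients $\omega$ are locally bounded, because $y$ is.

Fix $z\in\Omega$ and its coefficients $\omega$, and define

$$\ell(z',v)=f(v)+\tfrac\gamma2|v-x'|^2+\Big\langle p'+\sum_i\omega_ih_i(z'),\,Av-b\Big\rangle.$$

Let $V$ be the optimal value of the subproblem, and let $u,u'$ be its solutions at $z,z'$. Since $u'$ satisfies the aggregates at $z'$, we have $V(z')=\ell(z',u')$. Strong convexity gives

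$$\ell(z,u')\ge V(z)+\tfrac\gamma2|u'-u|^2.$$

The function $\ell$ is convex in its first argument, and its gradient in that argument is affine in $v$. With $g(z)=\nabla_1\ell(z,u)$, it follows that

$$V(z')-V(z)-\langle g(z),z'-z\rangle\ge\tfrac\gamma4|u'-u|^2-C|z'-z|^2,\tag{12}$$

where $C$ is locally uniform. Thus $V+C|\cdot|^2$ is locally convex. In particular $V$ is continuous, and by (12) so is $u$.

By Alexandrov's theorem [12], a convex function has a second-order expansion almost everywhere. At such a point $g(z)=\nabla V(z)$, and (12) gives $|u'-u|=O(|z'-z|)$. By Stepanov's theorem [13, 3.1.9], a map is differentiable at almost every point where such a bound holds. Hence $F$ is differentiable almost everywhere.

At each point of differentiability, $\det(I+\alpha DF(z))$ vanishes for at most $n+m$ values of $\alpha$. Since Lebesgue measure is $\sigma$-finite, only countably many $\alpha$ make it vanish on a set of positive measure.

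For any other $\alpha$, almost every $z$ admits an integer $i$ such that $|T(z')-T(z)|\ge|z'-z|/i$ whenever $|z'-z|<1/i$. These points can be divided into countably many sets on each of which $T$ has a Lipschitz inverse. Lipschitz maps preserve null sets, which proves the lemma. ∎

**Theorem 4.** *Consider Method 1 with one aggregate and $m\ge2$, or Method 3 with $m\ge3$ and $p^*\ne0$.*

*(i) For all but countably many admissible $\alpha$ and almost every starting point, $p^k$ converges to $p^*$ in Method 1, and to a multiple of $p^*$ in Method 3.*

*(ii) For every admissible $\alpha$ and every open ball $U$ centred at a KKT pair, there is $\delta>0$ such that*

$$\sup\{|Ax^N-b|\mid z^0\in U,\ x^0\in X\}\ge\delta\qquad\text{for all }N.$$

**Proof.** (i) For each pair $\bar z=(x^*,\bar p)$ with $x^*$ optimal and $\bar p$ wrong, Theorem 3 gives a radius $\delta(\bar z)$ and a null set $W(\bar z)=\bigcap_NW_N$. Countably many of the open balls with centre $\bar z$ and radius $\delta(\bar z)$ cover all such pairs.

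A trajectory with a wrong limit eventually enters one of the corresponding countably many sets $W(\bar z)$. By Lemma 2, the starting points of these trajectories form a null set. Now apply Theorem 2(i).

(ii) Let $(x^*,p^*)$ be the centre of $U$. Choose a wrong $\bar p$ with $\bar z=(x^*,\bar p)\in U$, and take $\delta$ from Theorem 3. Theorem 2(ii) gives a trajectory in $U$ with $|z^k-\bar z|<\delta$ and $|r^k|<\delta$ for all $k$. By (8) it lies in $\Omega$.

Fix $N$. By continuity, all nearby starting points also have $|r^k|<\delta$ for $k\le N$. Those with $x^0\in X$ form a set of positive measure, so one of them lies outside $W(\bar z)$. Its trajectory has $|r^k|>\delta$ for some $k>N$. The point $z^{k-N}$ belongs to $U$ by (7), and it is the required starting point. ∎

**Remark 3.** For Method 1, Theorem 1 shows that the hypothesis of [1, Remark 1], namely $y^k-p^k\to0$, is equivalent to $p^k\to p^*$. In the setting of Theorem 4, the hypothesis thus fails on some trajectory of every problem, but holds almost everywhere for all but countably many step-sizes.

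**Remark 4.** Statement (ii) does not contradict the $O(\delta^{-2})$ complexity bound of [1], which concerns the *first* iteration that passes the stopping test. If the method is continued, the residual can return to a fixed level after an arbitrarily long delay.

### 1.3 Several aggregates

With a partition, some blocks of $p^k$ may have a wrong limit while others converge correctly. The correct blocks can also expand strongly, so the proof of Theorem 3 does not carry over. We will compare the two rates of expansion.

**Theorem 5.** *Let Method 1 use a fixed partition. If $r_j^0\ne0$ for all $j$, then $p^k$ converges, and $p_j^k=p_j^0$ in every block of one row. For all but countably many admissible $\alpha$ and almost every starting point, $p_j^k\to p_j^*$ in every block of at least two rows.*

**Proof.** Write $r_j=\rho_j\nu_j$ with $|\nu_j|=1$, and $y_j-p_j=t_j\nu_j$. Since $s_j\perp r_j$,

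$$(\rho_j^+)^2=a^2\rho_j^2+\alpha^2|s_j|^2.\tag{13}$$

In particular, $\rho_j^k\ge a^k\rho_j^0>0$. In a block of one row, $s_j=0$.

*Behaviour of one block.* Let $\varphi_k$ be the angle between $r_j^k$ and $r_j^{k+1}$. It is acute, and

$$\rho_j^{k+1}=\frac{a\rho_j^k}{\cos\varphi_k},\qquad|s_j^k|=\frac a\alpha\,\rho_j^k\tan\varphi_k.$$

Suppose that $|p_j^k-p_j^*|\ge2\kappa>0$ for infinitely many $k$. Whenever $k$ is large and $|p_j^k-p_j^*|\ge\kappa$, the parallelism of $r_j$ and $y_j-p_j$ gives

$$\varphi_k\le C(|y^{k+1}-y^k|+|s^k|).$$

The right-hand side is square summable by (3) and Theorem 1. During such steps $\rho_j^k$ decreases by at least the factor $q$, and $|s_j^k|\le\rho_j^k$.

Starting from a late index with $|p_j^k-p_j^*|\ge2\kappa$, the total movement of $p_j$ is therefore less than $\kappa$. So these estimates hold from then on, and $p_j^k$ converges. Moreover,

$$\sup_ka^{-k}\rho_j^k<\infty,\qquad|s_j^k|/\rho_j^k\to0,$$

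and $t_j^k$ eventually has a constant sign.

*Reduction to countably many families.* Fix a limit $\bar z=(x^*,\bar p)$, and let $\mathcal W$ be the set of blocks with $\bar p_j\ne p_j^*$. Suppose that $\mathcal W$ contains a block of at least two rows. Fix signs for the $t_j$, $j\in\mathcal W$, and an integer $\Lambda$.

Below, constants depend on $\bar z$ and $\Lambda$, and $\varepsilon$ is small in terms of them. For an integer $k_0$ with $a^{k_0}\le\varepsilon$, consider the trajectories that satisfy, for all $k\ge k_0$:

- $|z^k-\bar z|$, $|y^k-p^*|$ and $|s^k|$ are at most $\varepsilon$;
- $\rho_j^k\ge a^k/\Lambda$ for every $j$;
- for $j\in\mathcal W$, $\rho_j^k\le\Lambda a^k$, $|s_j^k|\le\varepsilon\rho_j^k$, and $t_j^k$ has the prescribed sign.

For fixed $\mathcal W$, signs and $\Lambda$, countably many centres $\bar z$ suffice to cover the possible limits. Thus countably many such families contain every trajectory that starts in $\Omega$ and has a wrong limit in a block of at least two rows. By Lemma 2, it is enough to show that the states $z^{k_0}$ in one family form a null set.

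*Comparison of two trajectories.* With $\xi$ the projection of $x$ onto $\ker A$, put

$$\nu=(\nu_j)_{j\in\mathcal W},\qquad\zeta=\big(\xi,\ p,\ (\rho_j)_{j\in\mathcal W},\ (r_j)_{j\notin\mathcal W}\big).$$

For two trajectories of the family at a step $k\ge k_0$, let $\phi=|\Delta\nu|$ and $\psi=a^{-k}|\Delta\zeta|$. Then $|\Delta z|\le C\varepsilon(\phi+\psi)$.

For $j\in\mathcal W$, (13) gives $|\Delta\rho_j^+|\le|\Delta\rho_j|+C\varepsilon|\Delta s_j|$. Together with $\alpha\Delta s_j=\Delta r_j^+-a\Delta r_j$, this yields

$$|\Delta s_j|\le C(|\Delta z|+a^k\phi^+).\tag{14}$$

For $j\notin\mathcal W$, we have $|t_j|\le2\varepsilon$ and $|\Delta\nu_j|\le2\Lambda\psi$. Also,

$$|\Delta t_j|\le|\Delta y|+|\Delta p|+2\varepsilon|\Delta\nu_j|,\qquad|\Delta s|\le C(|\Delta x|+|\Delta y|).$$

Marking the second trajectory by a prime and using $s_j\perp\nu_j$, we get

$$-\langle\Delta(y_j-p_j),\Delta s_j\rangle=\langle\nu_j-\nu_j',\ t_js_j'-t_j's_j\rangle\le C\varepsilon\psi\,(|\Delta y|+|\Delta z|+\varepsilon\psi).\tag{15}$$

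Assumption A2 gives $\sigma|\Delta y|^2\le-\langle\Delta y,\Delta s\rangle+C|\Delta x||\Delta y|$. Estimating the inner product block by block with (14) and (15), we obtain

$$|\Delta y|\le C(|\Delta z|+a^k\phi^++\varepsilon\psi).$$

Both $\nu$ and $\zeta^+$ are Lipschitz functions of $(z,y)$ on the family. After absorbing the term $\varepsilon\phi$, we conclude that

$$\phi+|\Delta\zeta^+|\le K(a^k\phi^++\varepsilon\psi)\tag{16}$$

for some $K\ge1$ independent of $\varepsilon$.

Put $M=2K/a$ and require $2KM\varepsilon\le1$. If $\psi<M\phi$, then (16) gives $\phi\le2Ka^k\phi^+$. Consequently $\phi^+\ge2\phi$, and

$$\psi^+\le\frac Ka\,(\phi^++a^{-k}\varepsilon\psi)<M\phi^+.$$

So $\phi$ would double at every later step, which is impossible for differences of unit vectors.

Therefore $\phi\le\psi/M$ at step $k_0$. The state $z^{k_0}$ is then a Lipschitz function of $\zeta^{k_0}$, whose dimension is

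$$n+m-\sum_{j\in\mathcal W}(|I_j|-1)<n+m.$$

These states form a null set. ∎

## 2 Examples

Both examples use Method 1 with one aggregate and

$$n=m=2,\qquad A=I,\qquad b=0,\qquad\gamma=1.$$

The set $X$ is a disc centred at the origin, large enough to be inactive. The only KKT pair is $(0,0)$.

### 2.1 A nondegenerate problem

Let $f=0$. For $x\ne0$, write $p=-\theta x+p_\perp$ with $p_\perp\perp x$. Then $u=-p_\perp$, and

$$\det(x^+,p^+)=(a^2-\alpha\theta)\det(x,p).$$

If $p^0\ne0$ is parallel to $x^0$, then $x^k=a^kx^0$ and $p^k=p^0$ for all $k$, so the limit is wrong. Along this trajectory $\theta_k=a^{-k}\theta_0$.

To first order, a perturbation of the determinant is thus multiplied at step $k$ by a factor of order $a^{-k}$. The product of these factors explains the quadratic exponent in Theorem 3.

### 2.2 A degenerate problem

Let $f(x)=\frac23|x|^{3/2}$ and $0<\alpha\le1/4$. The objective is strictly convex and continuously differentiable, and the multiplier is unique. We show that an open set of starting points has a wrong limit. Hence uniqueness of the multiplier cannot replace A2.

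Choose an orthonormal frame in which $x=(\rho,0)$ and $-p=(\ell,t)$. Suppose that

$$0<t<2\rho,\qquad\rho<0.01,\qquad0.9<\ell<1.1.\tag{17}$$

Then $u=(0,\tau)$, where $\sqrt\tau+\tau=t$. In particular, $0.96\,t^2\le\tau\le t^2$. In the same frame,

$$x^+=(a\rho,\alpha\tau),\qquad-p^+=(\ell,t-\alpha\tau).$$

Passing to the frame of $x^+$, we find $\ell^+>0$ and

$$\rho^+t^+=a\rho t\Big(1-\frac{\alpha\tau}t-\frac{\alpha\tau\ell}{a\rho t}\Big).$$

Put $\chi=t/\rho$. By (17), the bracket is positive and at most $1-\frac34\alpha\chi$. Since $\rho^+\ge a\rho$,

$$0<\chi^+\le\frac\chi a\Big(1-\frac34\alpha\chi\Big)\le\frac{2-3\alpha}{1-\alpha}<2.$$

Also $\rho^+\le q\rho$ and $|p^+-p|\le4\alpha\rho^2$. The total movement of $p$ is therefore at most $8(\rho^0)^2<0.001$.

If (17) holds initially and $0.95<|p^0|<1.05$, then (17) holds at every step. The limit of $p^k$ has norm greater than $0.9$, whereas $p^*=0$.

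## 3 Conclusions

On nondegenerate problems, the decrease of the primal-dual distance does not by itself make the dual iterates of constraint aggregation correct. With one aggregate, every vector is a possible limit. What selects the multiplier, once there are more constraints than aggregates, is an instability: a wrong dual iterate is repaired only through a renewed loss of feasibility.

Two practical rules follow. The corrected vector $y^k$, which converges from every starting point, should be reported as the multiplier. A run should end on a stopping test, since no fixed number of iterations guarantees a small residual at the last one.

Our results assume exact subproblems, constant parameters and a fixed partition. They do not cover the adaptive step-size rule B of [1], changing partitions, or Method 3 with several residual aggregates. Whether almost every trajectory converges linearly, when the solution satisfies a growth condition, remains open.
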